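\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\veps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Block Power Iteration Reaches the Sum-of-Squares Threshold\\ on Random Overcomplete Models}
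\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random tensors of order $p$ and dimension $d$ are believed to be efficiently decomposable up to rank about $d^{p/2}$. The algorithms known to work near this rank are algebraic, spectral, or based on sum-of-squares. Power iteration needs only tensor--vector products, but Wu and Zhou showed that from a random start it can require polynomially many steps.

We give a block form of power iteration that finds a component from a random start in polylogarithmically many steps, for every order $p\ge3$ and every rank $d\le k\le d^{p/2}/\polylog(d)$. It uses $\tO((k/d)^{2+2/(p-2)})$ tensor--vector products in total, which is $\tO((k/d)^4)$ for order three and $\tO((k/d)^3)$ for order four. Thus, up to logarithms, the cost of finding a component is bounded in terms of the ratio $k/d$ alone. The method reads only $\tO(k^2)$ entries and tolerates Gaussian noise as large as the signal. For noiseless tensors of even order, the output can be refined to any precision without computing the other components.

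The proof writes the iteration as a long and narrow tensor network and bounds its variance by a random-cluster partition function. The main ingredient is a family of narrow graphs of nearly maximal strength.
\end{abstract}

\tableofcontents

\section{Introduction}

A symmetric tensor of order $p$ on $\R^d$ is an array with $p$ indices that is unchanged when the indices are permuted. Decomposing it means writing it as a short sum of rank-one terms. For $p\ge3$ the terms are typically identifiable even when there are many more than $d$ of them. This is called the \emph{overcomplete} regime. It allows the method of moments to learn models with more latent factors than observed coordinates \cite{AGH,AGJ15,DCC}.

We study the standard average-case model, with optional noise:
\begin{equation}\label{eq:model}
\bT=\sum_{i=1}^k a_i^{\otimes p}+\sigma\bW,\qquad a_1,\dots,a_k\ \text{i.i.d.}\ \mathsf N(0,I_d/d).
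\end{equation}
Here $\bW$ is obtained from an independent array of i.i.d.\ standard Gaussians by averaging over index permutations. The case $\sigma=0$ already contains the main difficulty. For orders three and four, polynomial-time algorithms reach rank $d^{p/2}$ up to logarithmic factors \cite{DCC,MSS,HSS,DdL}. We call this rank the sum-of-squares (SOS) threshold. Low-degree lower bounds for a closely related model suggest that the exponent $p/2$ cannot be improved \cite{Wein}.

A much simpler method is tensor power iteration,
\begin{equation}\label{eq:plain}
x_t\ \propto\ \bT(I,x_{t-1},\dots,x_{t-1}).
\end{equation}
It accesses $\bT$ only through \emph{tensor--vector products}, which are contractions of all indices but one. In applications these can be computed from data without forming the tensor.

Wu and Zhou \cite{WZ} analyzed \eqref{eq:plain} for $p=4$ and $d^{3/2}\ll k\ll d^2$. They proved that a random start needs at least about $k^{2/3}/d$ steps, which refutes the expectation that logarithmically many suffice. They asked whether the iteration nevertheless succeeds throughout the SOS regime, and what happens for odd orders. Behind these questions lies a more basic one:
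\begin{quote}
\emph{Can a randomly initialized iteration that uses only tensor--vector products find a component throughout the SOS regime, and how many products does it need?}
\end{quote}

We show that it can, if it carries a block of interacting vectors. For $p=4$ our iterate is an $r\times r$ array of vectors in $\R^d$, with $r\approx k/d$. A typical step is
\begin{equation}\label{eq:typical}
z_t(\beta,\gamma)=\Pi_t\sum_{\alpha}\bT\big(I,\ z_{t-1}(\alpha,\beta),\ \be_\alpha,\ \be_\gamma\big).
\end{equation}
The indices $\alpha,\beta,\gamma$ range over three sets of $r$ coordinates, and $\Pi_t$ is a coordinate projection. Once every $O(\log d)$ steps, the starting vector $x_0$ takes the place of a set of coordinate vectors. Like block methods for matrices, and unlike \eqref{eq:plain}, the update is linear in the current iterate.

\subsection{Main results}

\begin{thm}[Fast convergence from a random start, informal, see Theorem~\ref{thm:main}]\label{thm:inf1}
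Let $p\ge3$, $d\le k\le d^{p/2}/\polylog(d)$ and $\sigma^2\le k/d^p$. With high probability, after $\polylog(d)$ steps, block power iteration returns a vector within $o(1)$ of $\pm a_{i_*}$, where $i_*$ maximizes $|\langle a_i,x_0\rangle|$. The total number of tensor--vector products is
\[
\tO\big((k/d)^{2+2/(p-2)}\big).
\]
\end{thm}

The bound is polylogarithmic when $k\le d\,\polylog(d)$. It reaches $d^{p-1}$, the cost of reading the whole tensor, only at the SOS threshold. For $p=4$ and $k\le d^{4/3-c}$ with $c>0$, it is $o(d)$. In that range a component is found with fewer products than it takes to read one matrix slice of $\bT$. The following table omits polylogarithmic factors. Its last two columns apply when $\bT$ is stored as an array.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c|c}
order & rank up to & products & entries read & operations\\ \hline
$3$ & $d^{3/2}$ & $(k/d)^4$ & $k^2$ & $k^4/d^2$\\
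$4$ & $d^{2}$ & $(k/d)^3$ & $k^2$ & $k^3/d$\\
$p$ & $d^{p/2}$ & $(k/d)^{2+2/(p-2)}$ & $k^2$ & $k^2(k/d)^{2/(p-2)}$
\end{tabular}
\end{center}

The component found is nearly uniformly distributed, so $\tO(k)$ independent starts recover almost all components (Corollary~\ref{cor:many}). For even orders the remaining error can be removed at little cost.

\begin{thm}[Arbitrary precision, informal, see Theorem~\ref{thm:exact}]
If $p$ is even and $\sigma=0$, then $\tO((k/d)^2)\log^2(1/\zeta)$ further products determine the direction of $a_{i_*}$ to precision $\zeta$.
\end{thm}

These results concern the block iteration. We do not decide the conjecture of \cite{WZ} for the single-vector iteration \eqref{eq:plain}, and we do not prove that our exponents are optimal. The polylogarithmic factors are large and have not been optimized.

\medskip
\noindent{\bf Related work.}
For $p=3$, Sharan and Valiant \cite{SV} proved that \eqref{eq:plain} converges from a random start when $k=o(d)$. Anandkumar, Ge and Janzamin \cite{AGJ15} treat $k=O(d)$ with an SVD-based initialization. Their number of trials is a power of $k$ whose exponent grows with $k/d$. At polynomial overcompleteness, the guarantees of \cite{AGJ17,GM} assume a start that is better than random. We know of no earlier method for $k=d^{1+\Omega(1)}$ that uses $o(d)$ tensor--vector products.

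The algorithms that need no such start are algebraic \cite{DCC,BCPV}, based on SOS \cite{MSS}, or spectral. Among the spectral methods, \cite{HSSS} handles $p=3$ up to rank about $d^{4/3}$, \cite{DdL} handles $p=3$ up to rank about $d^{3/2}$ in time $O(d^{6.05})$, and \cite{HSS} handles $p=4$ in time $\tO(k^2d^3)$ and allows adversarial noise. These running times are for the whole decomposition. For comparison, our method finds almost all components of a third-order tensor in time $\tO(k^5/d^2)\le\tO(d^{5.5})$, without fast matrix multiplication.

\medskip
\noindent{\bf Proof technique.}
Unrolling the iteration gives a tensor network with one vertex per step. Each edge uses its own set of coordinates. It therefore contributes an independent $k\times k$ Gram matrix whose mean is the identity. Expanding around these means bounds the variance by a partition function of random-cluster type \cite{FK} with cluster weight $k$. This is small when every way of breaking the graph into many pieces removes many edges, a property measured by the \emph{strength} of the graph \cite{Cun}.

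Three requirements compete. Reaching rank $d^{p/2}$ needs strength almost $p/2$, the limit for large graphs of degree $p$. Singling out one component needs many unused edge slots, which are filled by $x_0$. Keeping the number of products small needs a narrow graph. Lemma~\ref{lem:schedule} meets all three.

Several ingredients are borrowed. Tensor networks, and the use of the gap at the top of a Gaussian sample, come from \cite{HSSS,MW,DdL}. Wein \cite{Wein} uses well-connected networks of logarithmic size to estimate a component that is larger than the others. Our splitting of the coordinates is in the spirit of the color coding used in \cite{HS}. The refinement step is a compressed version of the subspace power method of Kileel and Pereira \cite{KP}. What is new is a network that can be evaluated one vertex at a time, in which all edges off a single path have dimension governed by $k/d$.

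\medskip
\noindent{\bf Organization.}
Section~\ref{sec:prelim} defines the iteration and states the variance bound. Section~\ref{sec:overview} gives the formal results and outlines the main proof. Section~\ref{sec:concl} lists open questions. The appendices contain the complete proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The order $p\ge3$ is fixed. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. The notation $\tO$ hides powers of $\log d$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\odot$ for the entrywise product, and $\be_1,\dots,\be_d$ for the standard basis. The matrix $A\in\R^{k\times d}$ has rows $a_i^{\sf T}$.

A tensor--vector product is a vector $\bT(I,v_1,\dots,v_{p-1})$. When $\sigma=0$ it equals $\sum_i a_i\prod_j\langle a_i,v_j\rangle$. By polarization, it is a linear combination of $2^{p-1}$ vectors of the form $\bT(I,x,\dots,x)$. Up to a constant factor, our bounds therefore also count gradient evaluations of the objective $x\mapsto\langle\bT,x^{\otimes p}\rangle$.

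For $B\subseteq[d]$, let $\Pi_B$ be the projection onto the coordinates in $B$. Define the normalized Gram matrix
\[
G^B_{ij}=\frac{d}{|B|}\langle\Pi_Ba_i,\Pi_Ba_j\rangle .
\]
Then $\E G^B=I$, and Wick's formula gives
\begin{equation}\label{eq:wick}
\mathrm{Cov}(G^B_{ij},G^B_{i'j'})=\frac{\ind\{i=i',j=j'\}+\ind\{i=j',j=i'\}}{|B|}.
\end{equation}

\subsection{Block power iteration}

The pattern of contractions is described by a graph whose vertices are the time steps.

\begin{defn}
A \emph{schedule} of length $N\ge2$ is a loopless multigraph on $[N]$ with edge set $\cE$. It consists of the path with edges $\{t,t+1\}$, called the \emph{spine}, and further edges, called \emph{chords}. The set $\cI_t$ of chords at vertex $t$ must satisfy $|\cI_t|\le p-2$. We associate three quantities with a schedule.
\begin{itemize}
\item Let $O_t$ be the set of chords with exactly one endpoint in $\{1,\dots,t\}$. The \emph{width} is $w=\max_t|O_{t-1}\cup O_t|$.
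\item Vertex $t$ has $h_t=p-2-|\cI_t|+\ind\{t=1\}$ \emph{legs}. We put $h(K)=\sum_{t\in K}h_t$ and $D=h([N])$.
\item For $F\subseteq\cE$, let $\cK(F)$ be the set of connected components left after deleting $F$. We call them \emph{clusters}. The \emph{strength} is at least $\rho$ if $|F|\ge\rho\,(|\cK(F)|-1)$ for every $F\subseteq\cE$.
\end{itemize}
\end{defn}

Fix a schedule and integers $r\le n$ with $(|\cE|+1)n<d$. Partition $[d]$ as follows. Each spine edge $f$ receives a set $B_f$ of $n$ coordinates, and each chord $f$ receives a set $B_f$ of $r$ coordinates. A further set $B_0$ has $r$ coordinates, and $B_{\rm out}$ contains the rest. For $t<N$, let $\Pi_t$ project onto the set of the spine edge $\{t,t+1\}$. Let $\Pi_N$ project onto $B_{\rm out}$. For a set $O$ of chords, write $B_O=\prod_{f\in O}B_f$.

A \emph{start} is a vector $x_0$ of norm $\sqrt d$ that is supported on $B_0$ and independent of $(A,\bW)$. The iterate at time $t$ is an array of vectors $(z_t(\alpha))_{\alpha\in B_{O_t}}$. Since $O_0=O_N=\emptyset$, the first and last iterates are single vectors. Set $z_0=x_0$ and
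\begin{equation}\label{eq:block}
z_t(\alpha)=\Pi_t\sum_{\substack{\beta\in B_{O_{t-1}\cup O_t}\\ \beta|_{O_t}=\alpha}}
\bT\Big(I,\ z_{t-1}(\beta|_{O_{t-1}}),\ (\be_{\beta_f})_{f\in\cI_t},\ \underbrace{x_0,\dots,x_0}_{p-2-|\cI_t|}\Big).
\end{equation}
The output is $\hat a=z_N/\|z_N\|$. Rescaling an iterate by a positive number does not change the output. Each step uses at most $r^w$ products, and these can be computed in parallel. The update \eqref{eq:typical} is the case $p=4$ with chords $\{t,t+2\}$.

\subsection{Intuition behind fast convergence}

A vector $z=\sum_i\theta_ia_i$ stores a weight for each component. A tensor--vector product reads these weights back through the inner products $\langle a_i,z\rangle$. When $k\gg d$, this reading is dominated by interference from the other components. An array $z(\beta)=\sum_i\theta_ia_i(\beta)a_i$ stores the same weights with less interference.

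\begin{prop}
Let $B,B'\subseteq[d]$ be disjoint, of sizes $n$ and $r$. For every fixed $\theta\in\R^k$,
\[
\E\|G^B\theta-\theta\|^2=\frac{k+1}{n}\|\theta\|^2,\qquad
\E\|(G^B\odot G^{B'})\theta-\theta\|^2=\Big(\frac{k+3}{nr}+\frac2n+\frac2r\Big)\|\theta\|^2 .
\]
\end{prop}
\begin{proof}
Both matrices have mean $I$. By \eqref{eq:wick} and independence, distinct entries in one row are uncorrelated. For $G^B$, the variances are $1/n$ off the diagonal and $2/n$ on it. For $G^B\odot G^{B'}$, they are $1/(nr)$ and $(1+2/n)(1+2/r)-1$. Sum these over a column.
\end{proof}

A product has $p-2$ slots besides its input and its output. If half of them read old indices and half write new ones, the weights survive when $n\,r^{(p-2)/2}\gg k$. This suggests $r\approx(k/d)^{2/(p-2)}$, and the constraint $r\le d$ is then the SOS threshold.

However, this uses every slot, so nothing favors one component over another. Putting $x_0$ in a slot multiplies $\theta_i$ by $\langle a_i,x_0\rangle$, as we want, but it loses a power of $r$ against the interference. Chords that pass over a step allow this loss to be shared among $\ell$ consecutive steps. For $\ell\approx\log d$, the loss per step is $r^{O(1/\ell)}=O(1)$.

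\subsection{Cluster expansion}

Let $g_i=\langle a_i,x_0\rangle$. These are i.i.d.\ standard Gaussians. Define the rescaled output and its intended value by
\[
y=z_N\prod_{f\in\cE}\frac{d}{|B_f|},\qquad \bar y=\sum_{i=1}^kg_i^D\,\Pi_Na_i .
\]

\begin{lem}[Cluster expansion]\label{lem:cluster}
For every schedule and every fixed start,
\[
\E\big[\|y-\bar y\|^2\mid g\big]\le\sum_{\emptyset\ne F\subseteq\cE}\ \prod_{f\in F}\frac{2}{|B_f|}\ \prod_{K\in\cK(F)}\Big(\sum_{i=1}^kg_i^{2h(K)}+\sigma^2d^p\,\ind\{|K|=1\}\Big).
\]
\end{lem}

This is proved in Appendix~\ref{app:cluster}.

\section{Proof overview}\label{sec:overview}

Define the effective rank $\kappa=k+\sigma^2d^p$. Let $i_*$ maximize $|g_i|$, and write $g_*=g_{i_*}$ and $a_*=a_{i_*}$.

\begin{thm}\label{thm:main}
For each $p\ge3$ there is a constant $C$ with the following property. Let $\veps\in(0,1/2)$, $k\ge d\ge C$ and $L=\veps^{-1}\log d$. Assume $\kappa\le d^{p/2}/L^C$. Then there are an explicit schedule of length $N\le C\veps^{-1}\log^4d$ and explicit sizes $r,n$ such that, for every start, the output of \eqref{eq:block} satisfies
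\[
\P\Big(\min_{\pm}\|\hat a\pm a_*\|\le\veps\Big)\ge1-\veps .
\]
The total number of tensor--vector products is at most $L^C(\kappa/d)^{2+2/(p-2)}$. If $\bT$ is stored as an array, the iteration reads at most $L^C\kappa^2$ entries and performs at most $L^C\kappa^2(\kappa/d)^{2/(p-2)}$ arithmetic operations.

If $p\ge5$ and $\kappa\le d^{\lfloor(p-1)/2\rfloor}/L^C$, then $L^C(\kappa/d)^2$ products suffice.
\end{thm}

\begin{rem}
The law of $(A,\bW)$ is rotation invariant. When only products are counted, any orthonormal basis independent of $(A,\bW)$ may therefore replace the standard one. Choosing a basis whose first vector is parallel to $x_0$ shows that the theorem covers every independent start, including a uniform point of the whole sphere.
\end{rem}

\begin{rem}
The theorem allows $\sigma$ up to $d^{-p/4}/\polylog(d)$. Up to logarithms, this is the conjectured computational limit even for a single component \cite{RM}. The same iteration thus reaches the rank threshold and the noise threshold at once.
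\end{rem}

\begin{cor}\label{cor:many}
In the setting of Theorem~\ref{thm:main}, run the iteration on the same tensor from $\lceil2k\log(1/\veps)\rceil$ independent starts, each uniform on the sphere of radius $\sqrt d$ in $\R^{B_0}$. The expected fraction of indices $i$ for which no output is within $\veps$ of $\pm a_i$ is at most $5\veps$.
\end{cor}

The next theorem is proved in Appendix~\ref{app:exact}.

\begin{thm}\label{thm:exact}
Let $p\ge4$ be even and $\sigma=0$. There are constants $\veps_0,C>0$ and an explicit procedure with the following property. If $C\le d\le k\le d^{p/2}/\log^Cd$, then with probability at least $1-C/d$ the following holds for all $i\in[k]$ and all $\zeta\in(0,1/2)$. Given any unit vector within $\veps_0$ of $\pm a_i$, the procedure returns a vector within $\zeta$ of $\pm a_i/\|a_i\|$. It uses at most $(k/d)^2(\log d)^C\log^2(1/\zeta)$ tensor--vector products.
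\end{thm}

\subsection{Proof sketch of Theorem~\ref{thm:main}}

\noindent{\bf Isolating a component.}
The largest of the $|g_i|$ typically exceeds the second largest by a factor $1+\Omega(1/\log k)$. With polylogarithmically many legs, $\bar y$ is therefore nearly parallel to $\Pi_Na_*$. The set $B_{\rm out}$ contains almost all coordinates, so $\Pi_Na_*$ is close to $a_*$.

\medskip
\noindent{\bf Bounding the variance.}
Divide the bound in Lemma~\ref{lem:cluster} by $g_*^{2D}$. Each cluster then contributes at most $\kappa$, and a cluster with many legs contributes $O(1)$. To create $m$ additional clusters, one must delete at least $m$ spine edges and at least $\rho m$ edges in all. The corresponding term is at most about $(\kappa/(nr^{\rho-1}))^m$. There are only polylogarithmically many edges, so polylogarithmic slack pays for the sum over $F$.

\medskip
\noindent{\bf Constructing the schedule.}
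We join copies of a graph on $\ell\approx\log d$ vertices in which $v$ is adjacent to $v+2$ and has about $(p-2)/2$ edges to $v+1$. Each copy has a leg. Counting edges in induced subgraphs gives strength $p/2-1/(\ell-1)$. At most one chord passes over any vertex, so the width is at most $p-1$. Hence $r\approx(\kappa/d)^{2/(p-2)}$ is enough, and a step costs $r^{p-1}$ products.

\section{Conclusion}\label{sec:concl}

Throughout the SOS regime, and for odd as well as even orders, a component of a random overcomplete tensor can be found from a random start in polylogarithmically many rounds of tensor--vector products. Up to logarithms, the number of products is polynomial in $k/d$. The polynomial lower bound of \cite{WZ} on the number of steps is therefore avoided by letting a block of vectors interact.

Several questions remain. Are the exponents $4$ and $3$ optimal for orders three and four? Can the fresh coordinates be dispensed with, so that the method applies to components with dependent entries? Finally, can a single component of a third-order tensor be refined to arbitrary precision at a comparable cost?

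\appendix

\section{Analysis of block power iteration: Proof of Theorem~\ref{thm:main}}

We condition on the start throughout the proof of the theorem. For $\delta\in(0,1/2]$, define the event
\[
\cG_\delta=\big\{|g_*|\ge1,\ \text{and}\ |g_i|\le(1-\delta)|g_*|\ \text{for all}\ i\ne i_*\big\}.
\]
The proof rests on two lemmas, which are proved below.

\begin{lem}[Narrow schedules of large strength]\label{lem:schedule}
Let $J\ge1$, and let $\ell\ge9$ satisfy $\ell\equiv1\pmod 8$. There is a schedule of length $J\ell$ with at least $J$ legs, width at most $p-1$, and strength at least $p/2-1/(\ell-1)$.
\end{lem}

\begin{lem}[Error bound]\label{lem:error}
Let $h_*=\lceil\delta^{-1}\log k\rceil$, and assume $h_*\ge p$. Consider a schedule with strength at least $\rho$ and with $D\ge h_*(1+\log\kappa)$ legs. Suppose $\eta>0$ satisfies
\begin{equation}\label{eq:cond}
3\eta|\cE|\le1,\qquad \frac2\eta\le r\le n,\qquad \frac{\eta n}{2}\Big(\frac{\eta r}{2}\Big)^{\rho-1}\ge\kappa .
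\end{equation}
Then, on the event $\cG_\delta$,
\[
\E\big[\|g_*^{-D}y-\Pi_Na_*\|^2\mid g\big]\le\frac2k+12\eta|\cE| .
\]
\end{lem}

\noindent{\bf Step 1. Choice of the schedule.}
Put $\delta=c\veps/\log k$. For small $c$ and large $d$, Lemma~\ref{lem:gap} gives $\P(\cG_\delta)\ge1-\veps/2$. Here we use that the rank assumption and $\kappa\ge d$ force $L^8\le d$, once the constant in the theorem is large. Let
\[
J=\lceil h_*(1+\log\kappa)\rceil\le C\veps^{-1}\log^3d .
\]
For the main statement, apply Lemma~\ref{lem:schedule} with the smallest admissible $\ell$ such that $\ell-1\ge\log d$. Put $\bar\rho=p/2$.

For the last statement of the theorem, put $\bar\rho=\lfloor(p-1)/2\rfloor\ge2$. Use the path on $J$ vertices in which consecutive vertices are joined by $\bar\rho$ parallel edges. Its strength is $\bar\rho$ and its width is $2(\bar\rho-1)$. Since $2(\bar\rho-1)\le p-3$, every vertex has a leg.

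In both cases $D\ge J$, the strength is at least $\rho=\bar\rho-1/\log d$, and $|\cE|\le pN/2\le C\veps^{-1}\log^4d$.

\medskip
\noindent{\bf Step 2. Choice of the sizes.}
With a small constant $c_1\in(0,1)$, set
\[
\eta=\frac{c_1}{L^4},\qquad n=\lfloor\eta d\rfloor,\qquad
r=\Big\lceil\frac2\eta\Big(\frac{6\kappa}{\eta n}\Big)^{1/(\bar\rho-1)}\Big\rceil .
\]
Then $\eta(|\cE|+1)\le Cc_1\veps^3$. So the coordinate sets fit in $[d]$, and the first condition in \eqref{eq:cond} holds. We also have
\[
2/\eta\le r\le L^{C'}(\kappa/d)^{1/(\bar\rho-1)}
\]
for a constant $C'$. The assumption $\kappa\le d^{\bar\rho}/L^C$ gives $r\le n$ when $C$ is large enough. Finally, $1\le\eta r/2\le d$ implies $(\eta r/2)^{1/\log d}\le3$. Therefore
\[
\frac{\eta n}{2}\Big(\frac{\eta r}2\Big)^{\rho-1}\ge\frac{\eta n}{2}\cdot\frac{6\kappa}{\eta n}\cdot\frac13=\kappa ,
\]
and \eqref{eq:cond} holds.

\medskip
\noindent{\bf Step 3. Accuracy.}
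The part of $a_*$ along $x_0$ has squared norm $g_*^2/d$. Given $g$, the part orthogonal to $x_0$ is still an isotropic Gaussian with variance $1/d$ per direction. Since $\E g_*^4\le C\log^2k$, we obtain
\[
\E\|a_*-\Pi_Na_*\|^2\le\eta(|\cE|+1)+\frac{C\log d}{d},\qquad
\E(1-\|a_*\|)^2\le\E(1-\|a_*\|^2)^2\le\frac Cd .
\]
Let $y'=g_*^{-D}y$. Then $\hat a=\pm y'/\|y'\|$, so
\[
\min_\pm\|\hat a\pm a_*\|\le2\|y'-a_*\|+\big|1-\|a_*\|\big| .
\]
Together with Lemma~\ref{lem:error}, this gives
\[
\E\Big[\min_\pm\|\hat a\pm a_*\|^2\,\ind_{\cG_\delta}\Big]\le C\Big(c_1\veps^3+\frac{\log d}{d}\Big)\le\frac{\veps^3}{2}
\]
for small $c_1$ and large $d$. By Markov's inequality and Step 1, the failure probability is at most $\veps$.

\medskip
\noindent{\bf Step 4. Cost.}
The number of products is at most $Nr^w\le L^C(\kappa/d)^{w/(\bar\rho-1)}$. The exponent is at most $2+2/(p-2)$ for the first schedule, and it equals $2$ for the second.

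In step $t$, all but two slots of $\bT$ are restricted to sets of $r$ coordinates. The step therefore reads at most $d^2r^{p-2}$ entries. After contracting these with the copies of $x_0$, it performs $O(d^2r^w)$ operations. For the first schedule, $d^2r^{p-2}\le L^C\kappa^2$ and $w\le p-1$. This gives the remaining bounds.\qed

\subsection{Proof of Lemma~\ref{lem:schedule}}

\noindent{\bf The graph.}
Let $v_0=(\ell+1)/2$, so that $v_0\equiv1\pmod4$. Define a multigraph $H$ on $[\ell]$ with two kinds of edges. For $v\le\ell-2$, it has one \emph{rail} $\{v,v+2\}$. For $v\le\ell-1$, it has $m_v$ parallel \emph{links} $\{v,v+1\}$. For even $p$, put $m_v=p/2-1$. For odd $p$, put
\[
m_v=\begin{cases}(p-1)/2&\text{if $v<v_0$ is odd, or $v>v_0$ is even,}\\ (p-3)/2&\text{otherwise.}\end{cases}
\]
The graph $H$ is invariant under the reflection $v\mapsto\ell+1-v$. Each vertex $2\le v\le\ell-1$ meets $p-2$ links, except that $v_0$ meets $p-3$ links when $p$ is odd.

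Place $J$ copies of $H$ in a row. Join vertex $\ell$ of each copy to vertex $1$ of the next by $\lfloor p/2\rfloor$ parallel edges. If $p$ is odd, also join vertex $\ell-1$ to vertex $2$ of the next copy by one edge. We call the $\lceil p/2\rceil$ edges between consecutive copies a \emph{bundle}.

All degrees are at most $p$. The first vertex of the first copy and the last vertex of the last copy have degree $\lceil p/2\rceil\le p-1$. Every copy contains another vertex of degree $p-1$, namely $2$ if $p$ is even and $v_0$ if $p$ is odd. Hence any Hamiltonian path between the first and last vertices is the spine of a schedule with at least $J$ legs.

\medskip
\noindent{\bf Width.}
Each vertex meets at most $p-2$ chords. It suffices to choose the spine so that at most one chord passes over each vertex.

For $p\ge4$ we have $m_v\ge1$ for all $v$, and we use the natural order. The only chord passing over $2\le v\le\ell-1$ is the rail $\{v-1,v+1\}$. The only chord that can pass over $1$ or $\ell$ is the extra edge of a bundle.

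For $p=3$, visit the first half of each copy in the order
\[
1,2,4,3,\ \ 5,6,8,7,\ \ \dots,\ \ v_0 ,
\]
and continue along the mirror image of this path to $\ell$. Number the vertices by their positions on the path. The chords inside the copy are then $\{t,t+3\}$ for odd $t\le v_0-4$, their mirror images, and $\{v_0-2,v_0+2\}$. They pass over disjoint subsets of the positions $2,\dots,\ell-1$. The chord of a bundle passes only over position $\ell$ of one copy and position $1$ of the next.

\medskip
\noindent{\bf Induced subgraphs of $H$.}
Give each vertex of $H$ two rail slots and $p-2$ link slots. An edge occupies one slot of its kind at each endpoint. For nonempty $S\subseteq[\ell]$, let $\cE(S)$ be the set of edges of $H$ inside $S$. The number of slots of $S$ that these edges leave free is
\[
\fr(S)=p|S|-2|\cE(S)| .
\]
For $S=[\ell]$, there are $4$ free rail slots and $p-2$ free link slots, so $\fr([\ell])=p+2$. We claim that
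\begin{equation}\label{eq:free}
\fr(S)\ge p+\frac{2(|S|-1)}{\ell-1}\qquad\text{for all nonempty }S\subseteq[\ell].
\end{equation}

If all vertices of $S$ have the same parity, then $S$ contains no link. Hence $\fr(S)\ge2+(p-2)|S|\ge p+|S|-1$, which implies \eqref{eq:free}.

Now suppose that both parities occur. Each parity class has at least two free rail slots. The distinct vertices $\min S$ and $\max S$ each have at least $\lfloor(p-2)/2\rfloor$ free link slots. For even $p$ this gives $\fr(S)\ge p+2$, and \eqref{eq:free} follows. For odd $p$ it gives $\fr(S)\ge p+1$, which is enough when $|S|\le v_0$.

It remains to treat odd $p$ and $|S|>v_0$. Then $\min S<v_0<\max S$. We show that $\fr(S)\ge p+2$ in each of three cases.
\begin{itemize}
\item If $v_0\in S$, then $v_0$ has a free link slot that has not yet been counted.
\item If $v_0\notin S$ and $S$ has odd vertices on both sides of $v_0$, then the odd class has at least four free rail slots, because $v_0$ is odd.
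\item Otherwise, by reflection, we may assume that $S$ has no odd vertex $v\ge v_0$. Then $\max S$ is even and its left neighbor is not in $S$. All $p-2$ of its link slots are free, in addition to the four rail slots.
\end{itemize}
This proves \eqref{eq:free}.

\medskip
\noindent{\bf Strength.}
Put $\rho=p/2-1/(\ell-1)$. Suppose that deleting a set $F$ of edges breaks $H$ into clusters $K_1,\dots,K_m$. Every edge between two clusters belongs to $F$. By \eqref{eq:free},
\[
2|F|\ge\sum_{j=1}^m\fr(K_j)-\fr([\ell])\ge pm+\frac{2(\ell-m)}{\ell-1}-p-2=2\rho\,(m-1).
\]
Now let $F$ be a set of edges of the whole graph, and suppose it breaks the $j$th copy into $\nu_j$ clusters. Let $b$ be the number of bundles contained in $F$. Each of the other $J-1-b$ bundles merges two clusters that were not connected without it. Hence
\[
|\cK(F)|-1\le\sum_j(\nu_j-1)+b .
\]
Each bundle has at least $\rho$ edges, so $|F|\ge\rho\sum_j(\nu_j-1)+\rho b\ge\rho\,(|\cK(F)|-1)$.\qed

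\subsection{Proof of Lemma~\ref{lem:error}}

Work on $\cG_\delta$. For $K\subseteq[N]$, put
\[
\omega(K)=g_*^{-2h(K)}\Big(\sum_ig_i^{2h(K)}+\sigma^2d^p\,\ind\{|K|=1\}\Big).
\]
Since $|g_*|\ge1$, we always have $\omega(K)\le\kappa$. A single vertex has at most $p-1$ legs. So if $h(K)\ge h_*$, then $|K|>1$ and
\begin{equation}\label{eq:heavy}
\omega(K)\le1+k(1-\delta)^{2h_*}\le1+1/k .
\end{equation}

Fix a nonempty $F\subseteq\cE$, and let $m=|\cK(F)|-1$. We claim that some cluster satisfies $\omega(K)\le3^{|F|}$. If $|F|>\log\kappa$, every cluster does. Otherwise there are at most $|F|+1\le1+\log\kappa$ clusters, so one of them has at least $h_*$ legs and \eqref{eq:heavy} applies. Therefore
\[
\prod_{K\in\cK(F)}\omega(K)\le3^{|F|}\kappa^m .
\]
The spine is a spanning path, so $F$ contains at least $m$ spine edges. The strength gives $|F|\ge\rho m$. By \eqref{eq:cond},
\[
\prod_{f\in F}\frac{\eta|B_f|}{2}\ \ge\ \Big(\frac nr\Big)^m\Big(\frac{\eta r}2\Big)^{\rho m}\ \ge\ \kappa^m .
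\]
The legs of the clusters add up to $D$. Lemma~\ref{lem:cluster} and the last two displays give
\[
g_*^{-2D}\,\E\big[\|y-\bar y\|^2\mid g\big]\le\sum_{F\ne\emptyset}(3\eta)^{|F|}=(1+3\eta)^{|\cE|}-1\le6\eta|\cE| .
\]
The vectors $\Pi_Na_i$ are centered, mutually independent, and independent of $g$. Hence
\[
\E\big[\|g_*^{-D}\bar y-\Pi_Na_*\|^2\mid g\big]\le\sum_{i\ne i_*}(g_i/g_*)^{2D}\le1/k .
\]
Combine these two bounds using $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$.\qed

\subsection{Proof of Corollary~\ref{cor:many}}

Condition on $(A,\bW)$. Let $\pi_i$ be the probability, over the start, that $i_*=i$. Let $\pi_i'\le\pi_i$ be the probability that $i_*=i$ and the output is within $\veps$ of $\pm a_i$. Theorem~\ref{thm:main} gives $\E\sum_i(\pi_i-\pi_i')\le\veps$.

Take two independent starts $x_0,x_0'$, and let $\tau=\langle x_0,x_0'\rangle/d$. Given the starts, $Ax_0$ and $Ax_0'$ are $\tau$-correlated standard Gaussian vectors. The set of $g\in\R^k$ whose largest absolute coordinate is the $i$th is symmetric and has Gaussian measure $1/k$. By Lemma~\ref{lem:hyper}, both vectors lie in this set with probability at most $k^{-2/(1+|\tau|)}\le k^{-2+2|\tau|}$. Thus
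\[
\E\Big[k\sum_i\pi_i^2\Big]\le\E\,k^{2|\tau|}\le1+\frac{C\log k}{\sqrt r}\le1+\veps^2 .
\]
Here we used that $\sqrt r\,\tau$ is sub-Gaussian with an absolute constant, and that $r\ge L^4$.

By Cauchy--Schwarz, $\E\sum_i|\pi_i-1/k|\le\veps$. Hence $\E\sum_i|\pi_i'-1/k|\le2\veps$, and the expected fraction of indices with $\pi_i'<1/(2k)$ is at most $4\veps$. Every other index is missed by all runs with conditional probability at most $\veps$.\qed

\section{Refinement to arbitrary precision: Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Put $q=p/2-1$, $\Lambda=\log k$, $s=\lceil(\Lambda^{q+2}k/d)^{1/q}\rceil$ and $R=s^q$. The rank assumption gives $qs\le d/100$. Choose disjoint sets $\Gamma_1,\dots,\Gamma_q$ of $s$ coordinates each, and let $P$ project onto the remaining coordinates. Define
\[
v_j=Pa_j,\qquad u_j=(d/s)^{q/2}\,a_j|_{\Gamma_1}\otimes\dots\otimes a_j|_{\Gamma_q}\in\R^R,\qquad b_j=v_ju_j^{\sf T}\in\R^{d\times R}.
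\]

\begin{lem}\label{lem:event}
With probability at least $1-C/d$, the following hold.
\begin{enumerate}
\item[(a)] $\|v_j\|^2,\|u_j\|^2\in[0.9,1.1]$ for all $j$. For all $i\ne j$, we have $\langle a_i,a_j\rangle^2+\langle v_i,v_j\rangle^2\le C\Lambda/d$ and $\langle u_i,u_j\rangle^2\le C\Lambda^q/R$.
\item[(b)] $\|\sum_jv_jv_j^{\sf T}\|\le Ck/d$ and $\|\sum_ju_ju_j^{\sf T}\|\le Cd/\Lambda^3$. Also $\|Ax\|_p\le C\|x\|$ for all $x\in\R^d$.
\item[(c)] The Gram matrix of $b_1,\dots,b_k$ has its spectrum in $[1/2,2]$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $s\ge\Lambda^{1+2/q}$, part (a) follows from Gaussian and chi-squared tail bounds and a union bound. For the $u_j$, apply these bounds to each tensor factor.

The first and third bounds in (b) follow from Lemma~\ref{lem:chevet}. For the second, apply Lemma~\ref{lem:chernoff} to the matrices $u_ju_j^{\sf T}\ind\{\|u_j\|^2\le2\}$, whose means are at most $I/R$. This gives the bound $C(k/R+\Lambda)\le Cd/\Lambda^3$.

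For (c), condition on $u_1,\dots,u_k$ satisfying their bounds in (a) and (b), and let $U$ be their Gram matrix. The Gram matrix of the $b_j$ is $\sum_lD_lUD_l$. Here $l$ ranges over the coordinates outside the sets $\Gamma_1,\dots,\Gamma_q$, and $D_l=\mathrm{diag}(a_1(l),\dots,a_k(l))$. The summands are independent and positive semidefinite.

Replace by zero every $a_j(l)$ of absolute value greater than $C\sqrt{\Lambda/d}$. With probability at least $1-1/d$, this changes nothing. Each summand now has norm at most $C\Lambda\|U\|/d\le C/\Lambda^2$. The mean of the sum is diagonal, with entries in $[0.8,1.1]$. Lemma~\ref{lem:chernoff} gives (c), with failure probability at most $2k\exp(-c\Lambda^2)$.
\end{proof}

The next three steps are deterministic on this event.

\medskip
\noindent{\bf Step 1. Projecting onto the span of the $b_j$.}
Let $M(Y)=\sum_j\langle b_j,Y\rangle b_j$, and write $Y_\beta$ for the columns of $Y$. Column $\alpha$ of $M(Y)$ equals
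\[
(d/s)^q\,P\sum_\beta\bT\big(I,\ PY_\beta,\ \be_{\alpha_1},\dots,\be_{\alpha_q},\ \be_{\beta_1},\dots,\be_{\beta_q}\big).
\]
So one application of $M$ costs $R^2$ products. Let $Q$ be the orthogonal projection onto the span of the $b_j$, and let $Q_m=I-(I-M/2)^m$. By (c),
\begin{equation}\label{eq:proj}
\|Q_m-Q\|\le(3/4)^m,\qquad \|QZ\|_F^2\le2\sum_j\langle b_j,Z\rangle^2 .
\end{equation}

Fix $i$. Write $\bar v=v_i/\|v_i\|$, $\bar u=u_i/\|u_i\|$ and $\bar b=\bar v\bar u^{\sf T}$. For a nonzero matrix $X$, let $\mathrm{err}(X)$ be the sine of its angle with the line $\R\bar b$. Let $[Y]$ be a best rank-one approximation of $Y$, scaled to Frobenius norm one. We shall use the implication
\begin{equation}\label{eq:trunc}
Y=\mu\bar b+Z,\quad\|Z\|_F<|\mu|/2\quad\Longrightarrow\quad\mathrm{err}([Y])\le2\|Z\|_F/|\mu| .
\end{equation}
It holds because the unscaled approximation is within $\|Z\|_F$ of $Y$, and hence within $2\|Z\|_F$ of $\mu\bar b$.

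\medskip
\noindent{\bf Step 2. Initialization.}
Let $\hat a$ be the given unit vector. With $R$ products, compute $Y_0=\sum_j\langle a_j,\hat a\rangle^{p/2}b_j$. We have $|\langle a_i,\hat a\rangle|\ge1-\veps_0$. By (a)--(c) and the triangle inequality in $\ell^p$,
\[
\big\|Y_0-\langle a_i,\hat a\rangle^{p/2}b_i\big\|_F^2\le2\sum_{j\ne i}\langle a_j,\hat a\rangle^p\le C\Big(k^{1/p}\sqrt{\Lambda/d}+\veps_0\Big)^p .
\]
For small $\veps_0$ and large $d$, \eqref{eq:trunc} shows that $X_0=[Y_0]$ has $\mathrm{err}(X_0)\le1/20$.

\medskip
\noindent{\bf Step 3. Contraction.}
Let $\xi\perp\bar v$ and $\psi\perp\bar u$. The matrices $\xi\bar u^{\sf T}$ and $\bar v\psi^{\sf T}$ are orthogonal to $b_i$. So \eqref{eq:proj}, (a) and (b) give, for large $d$,
\[
\|Q(\xi\bar u^{\sf T})\|_F^2\le\frac{C\Lambda^q}{R}\cdot\frac kd\|\xi\|^2\le\frac{\|\xi\|^2}{400},\qquad
\|Q(\bar v\psi^{\sf T})\|_F^2\le\frac{C\Lambda}{d}\cdot\frac{d}{\Lambda^3}\|\psi\|^2\le\frac{\|\psi\|^2}{400}.
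\]
Let $X$ have rank one, norm one, and $\mathrm{err}(X)=\vartheta\le1/20$. Write $X=(\mu_1\bar v+\xi)(\mu_2\bar u+\psi)^{\sf T}$ with unit factors. Then $|\mu_1\mu_2|=\sqrt{1-\vartheta^2}$ and $\|\xi\|,\|\psi\|\le\vartheta$. Since $Q\bar b=\bar b$,
\[
\|QX-\mu_1\mu_2\bar b\|_F\le\vartheta/10+\vartheta^2\le3\vartheta/20 .
\]
Let $\zeta'\le1/100$, and choose $m=O(\log(1/\zeta'))$ with $(3/4)^m\le\zeta'$. By \eqref{eq:trunc},
\[
\mathrm{err}([Q_mX])\le\vartheta/3+3\zeta'\le1/20 .
\]
Hence the iteration $X_{t+1}=[Q_mX_t]$ reaches error $5\zeta'$ after $O(\log(1/\zeta'))$ steps. The unit left factor of the last iterate is then within $C\zeta'$ of $\pm\bar v$.

\medskip
\noindent{\bf Step 4. The missing coordinates.}
Repeat the procedure with a second family of $q$ sets, disjoint from the first, and apply Lemma~\ref{lem:event} to this family as well. Every coordinate is retained in at least one of the two runs. By a chi-squared tail bound, with probability at least $1-1/d$ the coordinates retained in both runs carry at least half of $\|a_j\|^2$ for every $j$.

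Rescale the second estimate by least squares so that it matches the first on these common coordinates. Use it to fill in the coordinates missing from the first, and normalize. The result is within $C\zeta'$ of $\pm a_i/\|a_i\|$. Take $\zeta'=c\zeta$. The total number of products is $O(R^2\log^2(1/\zeta))$, and $R\le C\Lambda^{q+2}k/d$.\qed

\section{Cluster expansion: Proof of Lemma~\ref{lem:cluster}}\label{app:cluster}

\noindent{\bf Replacing the noise by extra components.}
Step $t$ depends on $\bT$ only through one array, and it is linear in that array. The array is obtained by contracting $h_t$ slots with $x_0$ and restricting the other $p-h_t$ slots to distinct coordinate sets. Its entries correspond to distinct sets of indices outside $B_0$. Different steps also use distinct sets of indices, because $t$ is the largest number such that one of the indices lies in the range of $\Pi_t$.

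It follows that the contributions of $\sigma\bW$ to the $N$ arrays are independent and centered. Their covariance operators satisfy $\Sigma_t\preceq\sigma^2d^{h_t}I$.

Given $A$, the vector $y-\bar y$ is affine in each of these noise arrays. Its conditional mean square therefore has the form
\[
\sum_{V\subseteq[N]}\mathrm{Tr}\Big(\Phi_V\bigotimes_{t\in V}\Sigma_t\Big),
\]
where each $\Phi_V$ is positive semidefinite and depends only on $A$. This expression is nondecreasing in each $\Sigma_t$. For an upper bound, we may thus replace the noise arrays by any independent centered arrays with covariances $\sigma^2d^{h_t}I$.

Let $a_{k+1},\dots,a_{k+N}$ be new independent $\mathsf N(0,I_d/d)$ vectors. At step $t$, we use $\sigma d^{p/2}a_{k+t}^{\otimes(p-h_t)}$, restricted to the relevant coordinate sets. These sets are disjoint, so this array is centered and has the required covariance.

\medskip
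\noindent{\bf Unrolling the iteration.}
For $i\in[k+N]$, define
\[
\phi_t(i)=\begin{cases}g_i^{h_t}&\text{if }i\le k,\\ \sigma d^{p/2}&\text{if }i=k+t,\\ 0&\text{otherwise.}\end{cases}
\]
For a labeling $\iota:[N]\to[k+N]$, put $\phi(\iota)=\prod_t\phi_t(\iota(t))$. For an edge $f$, let $\iota(f)$ be the pair of labels of its endpoints, in time order. Extend the Gram matrices to all $k+N$ vectors.

Substitute the rank-one terms into \eqref{eq:block}, and sum over the coordinate attached to each edge. After the replacement of the noise, this gives
\[
y=\sum_\iota\phi(\iota)\prod_{f\in\cE}G^{B_f}_{\iota(f)}\ \Pi_Na_{\iota(N)} .
\]
Write $G^{B_f}=I+\Delta^f$ and expand the product. Then $y=\sum_{F\subseteq\cE}y_F$, where
\[
y_F=\sum_{\iota\in\mathcal L(F)}\phi(\iota)\prod_{f\in F}\Delta^f_{\iota(f)}\ \Pi_Na_{\iota(N)}
\]
and $\mathcal L(F)$ is the set of labelings that are constant on each cluster in $\cK(F)$. The graph is connected and $N\ge2$, so $y_\emptyset=\bar y$.

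\medskip
\noindent{\bf Second moments.}
The vector $g$, the matrices $\Delta^f$, and the family $(\Pi_Na_i)_i$ depend on disjoint sets of coordinates. They are therefore mutually independent. Each $\Delta^f$ is centered, so $\E[\langle y_F,y_{F'}\rangle\mid g]=0$ for $F\ne F'$.

Fix $F\ne\emptyset$ and $l\in B_{\rm out}$. The coordinate $y_F(l)$ is a linear functional of the random tensor
\[
\Big(\bigotimes_{f\in F}\Delta^f\Big)\otimes\big(a_i(l)\big)_{i\le k+N}.
\]
By \eqref{eq:wick}, the covariance operator of $\Delta^f$ has norm at most $2/|B_f|$. The covariance operator of the tensor above therefore has norm at most $d^{-1}\prod_{f\in F}(2/|B_f|)$.

Every cluster contains an endpoint of an edge of $F$. So distinct labelings in $\mathcal L(F)$ refer to distinct entries of this tensor. The squared norm of the functional is consequently
\[
\sum_{\iota\in\mathcal L(F)}\phi(\iota)^2=\prod_{K\in\cK(F)}\Big(\sum_{i=1}^kg_i^{2h(K)}+\sigma^2d^p\,\ind\{|K|=1\}\Big).
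\]
Summing over the at most $d$ coordinates $l$, and then over $F$, proves the lemma.\qed

\section{Supporting lemmas}

\begin{lem}[Gap at the top of a Gaussian sample]\label{lem:gap}
For $k\ge2$ and $\delta\in(0,1/2]$, we have $\P(\cG_\delta)\ge1-C\delta\log k-0.7^k$.
\end{lem}
\begin{proof}
First, $\P(|g_*|<1)\le0.7^k$. By the standard bound on the Mills ratio, the density of $|g_1|$ at $u\ge0$ is at most $(1+u)\P(|g_1|>u)$. Hence, for $m\ge0$,
\[
\P\Big(m<|g_1|<\frac{m}{1-\delta}\Big)\le2\delta m(1+2m)\,\P(|g_1|>m).
\]
Apply this to $g_i$, conditionally on $m_i=\max_{j\ne i}|g_j|$, and sum over $i$. The gap condition fails with probability at most
\[
2\delta\,\E\sum_im_i(1+2m_i)\ind\{|g_i|>m_i\}\le2\delta\,\E\big[|g_*|+2g_*^2\big]\le C\delta\log k .\qedhere
\]
\end{proof}

\begin{lem}[Gaussian hypercontractivity, \cite{Nel}]\label{lem:hyper}
Let $g,g'$ be jointly Gaussian vectors in $\R^k$, each standard, with cross-covariance $\tau I$ for some $\tau\in[0,1]$. For every measurable set $\Omega$,
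\[
\P(g\in\Omega,\ g'\in\Omega)\le\P(g\in\Omega)^{2/(1+\tau)} .
\]
\end{lem}

\begin{lem}[Chevet's inequality with Gaussian concentration, see \cite{Ver}]\label{lem:chevet}
For each $b\ge2$ there is a constant $C_b$ such that, with probability at least $1-e^{-d}$,
\[
\max_{\|x\|=1}\|Ax\|_b\le C_b\big(1+k^{1/b}/\sqrt d\big).
\]
\end{lem}

\begin{lem}[Matrix Chernoff bounds, from Theorem 1.1 of \cite{Tro}]\label{lem:chernoff}
Let $X$ be a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $b$. Suppose $\mu_-I\preceq\E X\preceq\mu_+I$. For $\tau\in(0,1)$,
\[
\P\big(\lambda_{\min}(X)\le(1-\tau)\mu_-\big)\le m\,e^{-\tau^2\mu_-/(2b)},\qquad
\P\big(\lambda_{\max}(X)\ge(1+\tau)\mu_+\big)\le m\,e^{-\tau^2\mu_+/(3b)} .
\]
Moreover, $\P(\lambda_{\max}(X)\ge u)\le m\,2^{-u/b}$ for all $u\ge6\mu_+$.
\end{lem}

\end{document}
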